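# Threshold Policies Are Within a Source-Independent Factor of the Minimum Age of Incorrect Information With Hybrid ARQ

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work bounds how much Age of Incorrect Information (AoII) is lost by using threshold policies. We consider a finite irreducible discrete-time Markov source, a hybrid automatic repeat request (HARQ) link with instantaneous feedback, a receiver that holds the last decoded value, and a constraint on the expected long-term transmission rate. Let $d$ be the probability of decoding a sample from its first packet. We prove that mixtures of two policies whose thresholds depend on the source and receiver states come within a factor $512/d^2$ of the minimum AoII, under the same rate constraint. The factor does not depend on the source, its number of states, or the rate. If the source leaves each state with probability at most $\varepsilon<1/3$ per slot, the factor can be replaced by $(1-\varepsilon)/(1-3\varepsilon)$ on every such link. Conversely, on every link there are sources for which no threshold policy is optimal, and thresholds that ignore the source state lose an unbounded factor. The main result is an existence theorem, and we do not give an efficient algorithm for its thresholds.

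## I. Introduction

A monitor that tracks a remote process should not stay wrong for long. The Age of Information [1] measures how old the monitor's knowledge is, even when that knowledge is still correct. The Age of Incorrect Information (AoII) [2] measures how long the current error has lasted. For a source $S_t$ and an estimate $W_t$, it is

$$\delta_t\triangleq t-\max\{t'\le t: S_{t'}=W_{t'}\}.$$

The usual way to control the AoII is to transmit once it reaches a threshold. Such rules are optimal for symmetric sources, without HARQ [2] and with it [3], and for a birth–death model with a distance-weighted AoII [4]. Cosandal, Akar, and Ulukus [5] proved that thresholds indexed by the source and the estimate are optimal for general continuous-time Markov sources. Luo and Pappas [6] proved a discrete-time counterpart for a different age, which restarts whenever the source–estimate pair changes.

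For the AoII of a general discrete-time source, threshold policies have been adopted without a performance guarantee. The works [7], [8] optimize thresholds that depend only on the estimate, in models with preemption. The closest work is that of Bountrogiannis, Ephremides, Tsakalides, and Tzagkarakis [9], whose model we use. They introduce a class $\mathcal F(S,W,r)$ of thresholds indexed by the source, the estimate, and the HARQ packet count, together with a single-threshold class $\mathcal F(1)$. The first class matches the optimum in their experiments, and they leave its optimality open.

Two features make a guarantee difficult. First, a decoded sample may already be obsolete. A delivery then fails to reset the age, and it may erase an estimate that was about to become correct. Second, the minimum AoII can fall very steeply with the rate. A constant-factor approximation of the Lagrangian cost therefore gives no guarantee at a prescribed rate.

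Our contributions, all in the model of [9], are the following.

- For every finite irreducible source and every rate, thresholds indexed by the source and the estimate lose at most a factor $512/d^2$, where $d$ is the first-packet decoding probability (Theorem 1). They need no extra rate and no dependence on the packet count.
- If the source leaves each state with probability at most $\varepsilon<1/3$, the loss is at most $(1-\varepsilon)/(1-3\varepsilon)$, for any number of states and any channel (Theorem 2).
- On every channel, $\mathcal F(S,W,r)$ is strictly suboptimal for some source (Proposition 4). Hence the factor in Theorem 1 cannot be one.
- On every channel, thresholds that ignore the source state, including $\mathcal F(1)$, lose an unbounded factor (Theorem 3).

The main step separates the transmission cost into a part determined by the source path and a nonnegative avoidable part. Only the avoidable part has to be approximated. The rule of waiting until the age is comparable to the cost of recovery is the rent-or-buy principle [10]. Our cap on the worth of an estimate resembles the Lipschitz property of work functions for task systems [11].

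## II. Problem Definition

### A. Communication Model

The source is an irreducible Markov chain on $N\ge2$ states, with transition probabilities $p_{s,s'}$ and stationary distribution $\pi$. Write $p_s\triangleq p_{s,s}<1$.

When the receiver already has $r$ packets of the current sample, the next packet leads to decoding with probability $d_r$, where

$$0<d\triangleq d_0\le d_1\le\dots\le d_{r_{\max}}<1 .$$

The packet count saturates, and we write $r^+\triangleq\min\{r+1,r_{\max}\}$.

A *configuration* $x=(s,w,r)$ lists the source state, the estimate, and the packet count. It is *synced* if $s=w$, in which case $r=0$. In each slot the transmitter waits ($y=0$) or transmits ($y=1$). The source independently moves from $s$ to $s'$. The next configuration $x'$ is as follows.

- If $y=0$ or $x$ is synced, then $x'=(s',w,0)$.
- Otherwise, the sample is delivered with probability $d_r$, and then $x'=(s',s,0)$. If decoding fails, $x'=(s',w,r^+\mathbf 1_{\{s'=s\}})$.

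The AoII becomes zero if $x'$ is synced and increases by one otherwise. The system starts in a synced configuration.

### B. Optimization Problem

A policy $\psi$ may be randomized and may use the entire history. Define

$$\bar J_\psi\triangleq\limsup_{T\to\infty}\frac1T\mathbb E_\psi\sum_{t<T}\delta_t,\qquad \bar R_\psi\triangleq\limsup_{T\to\infty}\frac1T\mathbb E_\psi\sum_{t<T}y_t .$$

**Definition 1 (Main Optimization Problem).** For $R\in(0,1]$, let $J^*(R)\triangleq\inf\{\bar J_\psi:\bar R_\psi\le R\}$.

**Definition 2 (Threshold Classes).** A policy in $\mathcal F(S,W,r)$ transmits if and only if $\delta\ge n(s,w,r)$, where $n(s,w,r)\in\{1,2,\dots,\infty\}$. In the subclasses $\mathcal F(S,W)$ and $\mathcal F(W,r)$, the threshold depends only on the listed arguments. In $\mathcal F(1)$ it is constant.

As is customary in constrained problems [12], we allow *mixtures*, which select one of two policies by a biased coin at time zero. For a class $\mathcal F$, let $J_{\mathcal F}(R)$ be the infimum of $\bar J$ over mixtures of two members of $\mathcal F$ that satisfy $\bar R\le R$.

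Under a threshold policy, the configuration and the AoII truncated at the largest finite threshold form a finite Markov chain. Hence $\bar R$ is a true limit for these policies.

**Lemma 1.** *Suppose that for every $\mu\ge0$ some $\sigma\in\mathcal F(S,W)$ satisfies*

$$\bar J_\sigma+\mu\bar R_\sigma\le C\bar J_\psi+\mu\bar R_\psi\quad\text{for all policies }\psi. \tag{1}$$

*Then $J_{\mathcal F(S,W)}(R)\le C J^*(R)$ for all $R\in(0,1]$.*

*Proof.* Let $f(R)$ be the infimum of $\sum_i a_i\bar J_{\sigma_i}$ over finite convex combinations of policies in $\mathcal F(S,W)$ with $\sum_i a_i\bar R_{\sigma_i}\le R$. This function is convex and nonincreasing. It is finite on $[0,\infty)$, because never transmitting has finite average AoII.

Let $-\mu$ be a subgradient of $f$ at $R>0$, and take $\sigma$ from (1). For every feasible $\psi$,

$$f(R)+\mu R\le f(\bar R_\sigma)+\mu\bar R_\sigma\le\bar J_\sigma+\mu\bar R_\sigma\le C\bar J_\psi+\mu R .$$

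For fixed $\sigma_i$, the best weights solve a linear program with two constraints, so two nonzero weights suffice. ∎

The rate has the same coefficient on both sides of (1). This is what preserves the constraint exactly.

## III. $\mathcal F(S,W)$: The Class of Source–Receiver Threshold Policies

The following theorem is our main result. Since $\mathcal F(S,W)\subseteq\mathcal F(S,W,r)$, it also applies to the class of [9].

**Theorem 1.** *For every finite irreducible source, every channel as in Sec. II-A, and every $R\in(0,1]$,*

$$J_{\mathcal F(S,W)}(R)\le\frac{512}{d^2}\,J^*(R).$$

Until the end of its proof, fix a transmission price $\lambda\ge0$ and set $L\triangleq2/d$.

### A. Reduced Transmission Costs

The packet count is handled by the following lemma.

**Lemma 2.** *Let $0\le p<1$ and $k_r\ge1$. Suppose that $\{r:c_r>0\}$ is a possibly empty initial segment of $\{0,\dots,r_{\max}\}$. Suppose also that $z_0=0$ and*

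$$k_rz_r\le c_r+(1-d_r)p\,z_{r^+}\quad\text{for all }r,$$

*with equality whenever $z_r\le0$. Then $z_r\le0$ for all $r$.*

*Proof.* If $c_r>0$ and $z_r\le0$, the equality forces $z_{r^+}<0$. By induction, $z_r\le0$ whenever $c_r>0$. A positive maximum $\bar z$ would therefore be attained where $c_r\le0$. This gives $\bar z\le p\bar z$, a contradiction. ∎

For each source state $s$, define $\Lambda(s)$ and $b_r(s)$ by

$$b_r(s)=d_r\Lambda(s)-\lambda+(1-d_r)p_s\,b_{r^+}(s),\qquad b_0(s)=0. \tag{2}$$

For a given $\Lambda(s)$, the recursion has a unique solution. This solution is affine and strictly increasing in $\Lambda(s)$, and nonpositive at $\Lambda(s)=0$. Hence the condition $b_0(s)=0$ determines a unique $\Lambda(s)\ge0$. Lemma 2 with $z_r=-b_r(s)$, $k_r=1$, and $c_r=\lambda-d_r\Lambda(s)$ shows that $b_r(s)\ge0$.

One may read $\Lambda(s)$ as the price of one delivery of $s$, and $b_r(s)$ as the worth of $r$ buffered packets. We also assign a worth $u(s,w)$ to holding the estimate $w$ while the source is at $s$. The worth may not exceed the price:

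$$0\le u(s,w)\le\Lambda(w). \tag{3}$$

Given such a function $u$, define

$$\bar u(s,w)\triangleq\sum_{s'}p_{s,s'}u(s',w),\qquad G(s,w)\triangleq\Lambda(s)-\bar u(s,s)+\bar u(s,w).$$

For $x=(s,w,r)$, let $U(x)\triangleq u(s,w)+b_r(s)$ and define the *reduced costs*

$$\rho(x,0)\triangleq b_r(s),\qquad\rho(x,1)\triangleq d_rG(s,w).$$

Both are nonnegative, the second by (3). Substituting the transition probabilities and (2) gives

$$\lambda y+U(x)-\mathbb E[U(x')\mid x,y]=\rho(x,y)+u(s,w)-\bar u(s,w) \tag{4}$$

whenever $x$ is unsynced or $y=0$.

### B. Construction of the Thresholds

We choose $u$ jointly with a function $\ell$ that measures the time and the reduced cost needed to become synced. Given $u$ and $\ell$, define

$$\kappa(s,w)\triangleq\begin{cases}(\ell(s,w,0)-L)^+,&s\ne w,\\ 4L^2(1-p_s),&s=w,\end{cases}\qquad\theta(s)\triangleq\max_w\{\kappa(s,w)-\bar u(s,w)\}.$$

**Proposition 1.** *There exist $u$ satisfying (3) and $\ell$, with $\ell=0$ at synced and $\ell\ge1$ at unsynced configurations, such that*

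$$u(s,w)=\min\{\Lambda(w),\ \theta(s)-\kappa(s,w)+\bar u(s,w)\} \tag{5}$$

*for all $s,w$, and*

$$\ell(x)=\min_{y\in\{0,1\}}\Big\{1+\frac{\rho(x,y)}{\ell(x)}+\mathbb E[\ell(x')\mid x,y]\Big\} \tag{6}$$

*for all unsynced $x$.*

*Proof.* Let $h(s,w)$ be the mean time for the source to hit $w$ from $s$, with $h(w,w)=0$. Let $\bar b=\max_{r,s}b_r(s)$. Consider the compact convex set of pairs $(u,\ell)$ satisfying (3) and $0\le\ell(s,w,r)\le(1+\bar b)h(s,w)$.

We define a continuous map on this set. The new $u$ is the right side of (5). It satisfies (3) by the definition of $\theta$. At an unsynced $x$, the new $\ell(x)$ is $\min\{z_0,z_1\}$, where $z_y\ge1$ is the positive root of

$$z=1+\rho(x,y)/z+\mathbb E[\ell(x')\mid x,y].$$

At a synced $x$, the new $\ell(x)$ is zero. The set is mapped into itself, because

$$z_0\le1+\bar b+(1+\bar b)\sum_{s'}p_{s,s'}h(s',w)=(1+\bar b)h(s,w).$$

Brouwer's theorem gives a fixed point, and a fixed point satisfies (5) and (6). ∎

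Fix such a pair and define

$$\gamma(s,w)\triangleq\theta(s)+\bar u(s,w)-u(s,w),\qquad g\triangleq\sum_s\pi_s\theta(s).$$

By (5),

$$\gamma(s,w)\ge\kappa(s,w),\quad\text{with equality if }u(s,w)<\Lambda(w). \tag{7}$$

Identity (4) becomes

$$\lambda y+U(x)-\mathbb E[U(x')\mid x,y]=\theta(s)+\rho(x,y)-\gamma(s,w). \tag{8}$$

The term $\theta(s)$ depends only on the source, so its long-term average is $g$ under every policy.

Call a pair $s\ne w$ *active* if waiting does not attain the minimum in (6) at $(s,w,0)$. Let $\tau_\delta\triangleq2L+\delta/4$.

**Definition 3.** The policy $\sigma_\lambda\in\mathcal F(S,W)$ transmits if and only if $(s,w)$ is active and $\tau_\delta\ge\ell(s,w,0)$.

The next lemma explains why the thresholds can ignore the packet count.

**Lemma 3.** *If $(s,w)$ is active, then for every $r$ we have $\ell(s,w,r)\le\ell(s,w,0)$, and transmitting attains the minimum in (6) at $(s,w,r)$.*

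*Proof.* Write $\ell_r=\ell(s,w,r)$, $z_r=\ell_r-\ell_0$, and $G=G(s,w)$. Let

$$a=\sum_{s'}p_{s,s'}\ell(s',w,0),\qquad\alpha=1+a-\ell_0,\qquad\beta=a-\sum_{s'}p_{s,s'}\ell(s',s,0)-\frac G{\ell_0}.$$

Activity means that $\alpha>0$. The inequality for $y=1$ contained in (6) rearranges to

$$\Big(1+\frac{d_rG}{\ell_0\ell_r}\Big)z_r\le\alpha-d_r\beta+(1-d_r)p_sz_{r^+}.$$

The term for $y=0$ in (6) is at least $\ell_0+\alpha$. Thus, if $z_r\le0$, transmitting attains the minimum and the display is an equality. Since $\alpha>0$ and $d_r$ is nondecreasing, $\{r:\alpha-d_r\beta>0\}$ is an initial segment. Lemma 2 now applies. ∎

### C. Analysis of $\mathcal F(S,W)$

We compare both $\sigma_\lambda$ and an arbitrary policy with the number $g$.

**Proposition 2.** $\ \frac18\bar J_{\sigma_\lambda}+\lambda\bar R_{\sigma_\lambda}\le g$.

*Proof.* Let $\Phi_\tau(x)=\tau\min\{\ell(x),\tau\}$, which vanishes at synced configurations. We claim that at every reachable $(x,\delta)$, the action $y$ of $\sigma_\lambda$ satisfies

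$$\rho(x,y)-\gamma(s,w)+\mathbb E\,\Phi_{\tau_\delta}(x')-\Phi_{\tau_{\delta-1}}(x)\le-\delta/8. \tag{9}$$

If $x$ is synced, then $\rho(x,0)=0$ and $\mathbb E\,\Phi_{\tau_0}(x')\le4L^2(1-p_s)\le\gamma(s,s)$. So (9) holds.

Now let $x$ be unsynced and write $\tau=\tau_\delta$. The derivative of $\Phi_\tau(x)$ in $\tau$ is at most $2\tau$, so $\Phi_\tau(x)\le\Phi_{\tau_{\delta-1}}(x)+\tau/2$. Also, $r>0$ can occur only right after a transmission at the same pair $(s,w)$. In that case the pair is active and $\ell(s,w,0)\le\tau$.

- Suppose that $\ell(s,w,0)\le\tau$. Then $\ell(x)\le\tau$ and $y$ attains the minimum in (6). For an active pair this is Lemma 3, and for an inactive pair it holds because $r=0$. Therefore
$$\mathbb E\,\Phi_\tau(x')\le\tau\,\mathbb E\,\ell(x')\le\Phi_\tau(x)-\tau-\rho(x,y).$$
The left side of (9) is at most $-\tau/2\le-\delta/8$.
- Suppose that $\ell(s,w,0)>\tau$. Then $r=0$, $y=0$, and $\rho(x,y)=0$. Moreover, $\mathbb E\,\Phi_\tau(x')\le\tau^2=\Phi_\tau(x)$, and $\gamma(s,w)\ge\tau-L$ by (7). The left side of (9) is at most $L-\tau/2=-\delta/8$.

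Let $Y_t=\Phi_{\tau_{\delta_t-1}}(x_t)-U(x_t)$. Equations (8) and (9) give

$$\mathbb E[\delta_t/8+\lambda y_t+Y_{t+1}-Y_t]\le\mathbb E\,\theta(S_t).$$

Since $Y_t$ is bounded below, averaging over $t$ proves the proposition. ∎

**Proposition 3.** *Every policy $\psi$ satisfies* $\ g\le\frac{64}{d^2}\bar J_\psi+\lambda\bar R_\psi$.

*Proof.* We run auxiliary receivers beside $\psi$ on the same source path and track the worst of them with a bounded potential. They acquire the estimate of $\psi$ during its synced slots, and the cost of doing so is charged to the earlier transmissions of $\psi$. The full argument is in Appendix A. ∎

*Proof of Theorem 1.* Given $\mu\ge0$, take $\lambda=\mu/8$. Propositions 2 and 3 give (1) with $C=512/d^2$, and Lemma 1 completes the proof. ∎

### D. Slowly Varying Sources

When the source is slow compared with a slot, the factor is close to one, however many states there are.

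**Theorem 2.** *Suppose that $p_s\ge1-\varepsilon$ for all $s$, where $\varepsilon<1/3$. For every channel as in Sec. II-A and every $R\in(0,1]$,*

$$J_{\mathcal F(S,W)}(R)\le\frac{1-\varepsilon}{1-3\varepsilon}\,J^*(R).$$

*Proof.* We solve an auxiliary problem in which every delivery restarts the age, as it does in the continuous-time model of [5]. We then bound the effect of obsolete deliveries on its optimal threshold policy. See Appendix B. ∎

## IV. Limits of Threshold Policies

### A. $\mathcal F(S,W,r)$: Exact Optimality Fails

**Proposition 4.** *There is an absolute constant $c>0$ such that, for every channel, some finite irreducible source satisfies*

$$J_{\mathcal F(S,W,r)}(1)\ge(1+cd^4)\,J^*(1).$$

*Proof.* Appendix C constructs a source with a configuration at which transmitting helps at small ages and hurts at large ones. ∎

### B. $\mathcal F(W,r)$: The Class of Source-Blind Threshold Policies

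The class $\mathcal F(W,r)$ contains $\mathcal F(1)$ and all estimate-dependent thresholds of the kind used in [7], [8]. It admits no analogue of Theorem 1.

**Theorem 3.** *For every fixed channel, there are irreducible sources with $N\to\infty$ states, and rates $R_N\in(0,1]$, such that*

$$J_{\mathcal F(W,r)}(R_N)/J^*(R_N)=\Omega(N^{1/3}).$$

*Proof.* We use a source in which only two states are worth sending. A source-blind policy spends almost all of its rate on the other states. See Appendix D. ∎

## V. Conclusion

On a fixed HARQ channel, thresholds indexed by the source and the estimate stay within one constant factor of the minimum AoII, over all finite irreducible sources and all rates. The factor cannot be one in general, but it tends to one for slow sources. For a bounded factor, the packet count can be dropped from the thresholds, whereas the source state cannot.

We have not optimized the constant in Theorem 1, and we do not know whether its dependence on $d$ is necessary. The theorem concerns the best policies of the class, rather than the output of the algorithm in [9]. Computing a solution of (5)–(6) efficiently remains open.

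## Appendix

### A. Proof of Proposition 3

Let $x=(s,v,r)$ denote the configuration under $\psi$. Mark each slot independently with probability $d$, independently of the system. Set $A_0=1$ and

$$A_{t+1}=\begin{cases}(A_t+1)/2,&\text{if slot }t\text{ is synced and marked},\\ A_t+1,&\text{otherwise.}\end{cases}$$

A *shadow* of $x$ is a configuration $f=(s,w,j)$ with the same source state, where we require $j=0$ if $x$ is unsynced. Define

$$B(x,w)=-u(s,w)-\Lambda(v)\mathbf 1_{\{w\ne v\}}-b_r(s),$$

$$e(f)=(\ell(f)-L)^+,\qquad H(e,A)=\max_{0\le\xi\le A}(\xi e-\xi^2/2).$$

The potential is

$$\Xi(x,A)=\max\Big\{B(x,v)+H(e(x),2A),\ \max_{\text{shadows }f=(s,w,j)}\big[B(x,w)+H(e(f),A)\big]\Big\}.$$

It is bounded, since $0\le H(e,A)\le e^2/2$.

Each term of the maximum has the form $B(x,w)+H(e(f),kA)$, where $w$ is the estimate in $f$. Either $k=2$ and $f=x$, or $k=1$ and $f$ is a shadow. Fix a slot, condition on the past and on the action $y$ of $\psi$, and let $(f,k)$ attain the maximum. Write $e=e(f)$.

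**Step 1: A bound on $\gamma$ at the maximizer.** We show that

$$\gamma(s,w)\le ke+4L^2(1-p_s). \tag{10}$$

First we find $w^\circ$ with $\gamma(s,w)\le\kappa(s,w^\circ)$ and $B(x,w^\circ)\ge B(x,w)$. If $u(s,w)<\Lambda(w)$, then $w^\circ=w$ works by (7).

Otherwise $u(s,w)=\Lambda(w)$, and we let $w^\circ$ attain the maximum defining $\theta(s)$. By (3), $\gamma(s,w)\le\theta(s)\le\kappa(s,w^\circ)$. By (5), $u(s,w^\circ)=0$. Whether or not $w=v$, it follows that

$$B(x,w^\circ)\ge-\Lambda(v)-b_r(s)\ge B(x,w).$$

Now $f^\circ=(s,w^\circ,0)$ is a shadow. Maximality and the definition of $H$ give

$$H(e(f^\circ),A)\le H(e,kA)\le H(ke,A).$$

The function $H(\cdot,A)$ is strictly increasing on $[0,\infty)$, so $e(f^\circ)\le ke$. Since $\kappa(s,w^\circ)\le e(f^\circ)+4L^2(1-p_s)$, (10) follows.

**Step 2: Moving the maximizer.** We choose an action $a$ for $f$. Its successor $f'$, with estimate $w'$, will have the transition law of $f$ under $a$ and the same source move as $x$. We also choose $k'$ so that $(f',k')$ is a term of $\Xi(x',A')$. In each case we verify that

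$$\mathbb E\,B(x',w')-B(x,w)\ge\theta(s)+\rho(f,a)-\gamma(s,w)-\lambda y. \tag{11}$$

*(i) $x$ is unsynced and $k=2$.* Take $a=y$, $f'=x'$, and $k'=2$. Since $B(x,v)=-U(x)$, (11) follows from (8).

*(ii) $x$ is unsynced and $k=1$.* Take $a=0$, $f'=(s',w,0)$, and $k'=1$. Here $\rho(f,0)=0$. The term $-u$ of $B$ changes in expectation by $\theta(s)-\gamma(s,w)$. The quantity $\Lambda(v)\mathbf 1_{\{w\ne v\}}+b_r(s)$ does not increase if $y=0$. If $y=1$, its expected increase is at most

$$d_r\Lambda(s)+(1-d_r)p_sb_{r^+}(s)-b_r(s)=\lambda .$$

This proves (11).

*(iii) $x$ is synced and $w=s$.* Then $f=x$ and $e=0$. Take $a=0$, $f'=x'$, and $k'=2$. Again (11) follows from (8).

*(iv) $x$ is synced and $w\ne s$.* Then $k=1$. Take $a=1$. Since $d_j\ge d$, we can couple the shadow's decoding so that it succeeds whenever the slot is marked. On success, $f'=x'$ and we take $k'=2$. On failure, we take $k'=1$. Then $f'$ is a shadow of $x'$, because its packet count is positive only if the source stays at $s$. The left side of (11) equals

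$$u(s,w)-\bar u(s,w)+d_jG(s,w)=\theta(s)-\gamma(s,w)+\rho(f,1).$$

In cases (i), (ii), and (iv), we also have

$$k'A'\ge k(A+1). \tag{12}$$

In case (iv), this holds because halving occurs only in a marked slot, and then $k'=2$.

**Step 3: The drift of $H$.** Let $\xi=\min\{e,k(A+1)\}$, and let $q$ be the probability that $f'$ is synced. We claim that

$$\mathbb E\,H(e(f'),k'A')-H(e,kA)\ge ke-(k+1)\xi-\rho(f,a)+\xi Lq. \tag{13}$$

This is immediate if $e=0$. Otherwise $f$ is unsynced and (12) holds. Thus $\xi$ is feasible in the maximum defining $H(e(f'),k'A')$, and

$$H(e(f'),k'A')\ge\xi(\ell(f')-L)-\xi^2/2+\xi L\,\mathbf 1_{\{f'\text{ synced}\}}.$$

By (6), $\mathbb E\,\ell(f')\ge\ell(f)-1-\rho(f,a)/\ell(f)$. Since $\xi\le\ell(f)$ and $\xi e-\xi^2/2=H(e,k(A+1))$, we obtain

$$\mathbb E\,H(e(f'),k'A')\ge H(e,k(A+1))-\xi-\rho(f,a)+\xi Lq .$$

Finally,

$$H(e,k(A+1))-H(e,kA)=\int_{kA}^{k(A+1)}(e-z)^+\,dz\ge k(e-\xi),$$

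which proves (13).

Adding (11) and (13) and using (10) yields

$$\mathbb E\,\Xi(x',A')-\Xi(x,A)\ge\theta(s)-\lambda y-4L^2(1-p_s)-(k+1)\xi+\xi Lq .$$

If $x$ is unsynced, then $(k+1)\xi\le6(A+1)$. In case (iii), $\xi=0$. In case (iv), $k=1$ and $Lq\ge Ldp_s=2p_s$. Consequently,

$$\mathbb E\,\Xi(x',A')-\Xi(x,A)\ge\theta(s)-\lambda y-c(x,A), \tag{14}$$

where

$$c(x,A)=\begin{cases}6(A+1)+4L^2,&x\text{ unsynced},\\(1-p_s)\big(2(A+1)+4L^2\big),&x\text{ synced}.\end{cases}$$

**Step 4: Charging $c$ to the AoII of $\psi$.** At a synced slot, $1-p_s$ is the conditional probability that the next slot is unsynced. In $\mathbb E\sum_{t<T}c(x_t,A_t)$, we may therefore replace this factor by the indicator of that event.

Now condition on $x_0,\dots,x_T$, which are independent of the marks. Let $0=T_1<T_2<\cdots$ be the synced slots up to $T$. Let $n_i\ge0$ be the number of consecutive unsynced slots that follow $T_i$, counted up to $T$. Then

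$$D\triangleq\sum_{t\le T}\delta_t=\sum_in_i(n_i+1)/2 .$$

Let $\beta=1-d/2$, so that $L=1/(1-\beta)$. Let $Q_i$ be the conditional mean of $A_{T_i}+1$. For $1\le j\le n_i+1$, the conditional mean of $A_{T_i+j}+1$ is $\beta Q_i+j$. In particular, $Q_{i+1}=\beta Q_i+n_i+1$. Since $Q_1=2\le L$,

$$Q_i\le L+\sum_{j<i}\beta^{\,i-1-j}n_j .$$

Using $n_in_j\le(n_i^2+n_j^2)/2$ gives $\sum_in_iQ_i\le L\sum_i(n_i+n_i^2)=2LD$. The conditional mean of the total charge is thus at most

$$(6\beta+2)\sum_in_iQ_i+6D+8L^2\sum_in_i\le(16L-6+8L^2)D\le\frac{64}{d^2}D .$$

Sum (14) over $t<T$, take expectations, divide by $T$, and let $T\to\infty$. Since $\Xi$ is bounded, the proposition follows. ∎

### B. Proof of Theorem 2

Fix $\mu\ge0$. In the auxiliary system, the configurations evolve as before. After a delivery, however, the age becomes zero if the next configuration is synced and one otherwise. The cost per slot is this age plus $\mu y$. Under any policy, the auxiliary age is at most the AoII.

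**Step 1: The Bellman equation.** We use the vanishing-discount method [13]. Let $V_\alpha(x,\delta)$ be the optimal auxiliary cost with discount factor $\alpha$.

Under identical actions, an age offset disappears at the first sync or delivery. This happens no later than the time at which the source hits the initial estimate. Hence $V_\alpha$ is nondecreasing and Lipschitz in $\delta$, uniformly in $\alpha$.

Transmitting with probability $1/2$ makes the finite chain of configurations irreducible, because $p_s>0$ and $0<d_r<1$. Following this policy until a target configuration is reached, and using the Lipschitz bound, gives

$$|V_\alpha(x,\delta)-V_\alpha(x_0,0)|=O(1+\delta)$$

uniformly in $\alpha$. Never transmitting shows that $(1-\alpha)V_\alpha(x_0,0)$ is bounded.

Each state has finitely many successors. A subsequential limit as $\alpha\uparrow1$ therefore gives a solution $(\hat g,V)$ of the average-cost Bellman equation, with $V$ nondecreasing and of at most linear growth in $\delta$. By the Abelian inequality between discounted and average costs,

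$$\hat g\le\bar J_\psi+\mu\bar R_\psi\quad\text{for all }\psi. \tag{15}$$

For synced $x$, we write $V(x,\delta)=V(x,0)$. Waiting is optimal at such $x$.

Fix $s\ne w$ and write $p=p_s$. Define $\Gamma=\sum_{s'}p_{s,s'}V((s',s,0),1)$ and

$$z_r(\delta)=pV((s,w,r),\delta+1)+\sum_{s'\ne s}p_{s,s'}V((s',w,0),\delta+1)-\Gamma .$$

The function $z_0$ is nondecreasing. The Bellman equation gives

$$z_r(k-1)=c(k)+p\min\{z_0(k),\ \mu+(1-d_r)z_{r^+}(k)\}. \tag{16}$$

The two entries correspond to waiting and transmitting at count $r$ and age $k$. The function

$$c(k)=p(k-\hat g+\Gamma)+\sum_{s'\ne s}p_{s,s'}V((s',w,0),k)-\Gamma$$

increases to infinity.

**Step 2: A sample is not abandoned.** Suppose that transmitting is optimal at $(r,\delta)$ but not at $(r^+,\delta+1)$. By (16), $z_{r^+}(\delta)\ge z_0(\delta)$. Optimality at $(r,\delta)$ then gives $d_rz_0(\delta)\ge\mu$. Hence $d_rz_0(k)\ge\mu\ge0$ for all $k\ge\delta$.

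We claim that, for $k>\delta$ and every count $j$,

$$[z_j(k-1)]^+=\Big[c(k)+p\min\big\{z_0(k),\ \mu+(1-d_j)[z_{j^+}(k)]^+\big\}\Big]^+. \tag{17}$$

This is clear if $z_{j^+}(k)\ge0$. If $z_{j^+}(k)<0$ and $c(k)+p\mu\le0$, both sides vanish. If $c(k)+p\mu>0$, then (16) and $c(i)+pz_0(i)\ge z_0(i-1)\ge0$ give

$$z_j(i-1)\ge\min\{0,\ p(1-d_j)z_{j^+}(i)\}\quad\text{for all }j\text{ and all }i>k.$$

Iterating this bound and using linear growth shows that $z_j(k)\ge0$ for all $j$. This proves (17).

Let $\Delta(k)=\max_{j\ge i}\{[z_j(k)]^+-[z_i(k)]^+\}\ge0$. Since $d_j$ and $j^+$ are nondecreasing in $j$, (17) gives $\Delta(k-1)\le p\Delta(k)$ for $k>\delta$. Linear growth forces $\Delta(k)=0$ for $k\ge\delta$. Thus $z_j(\delta+1)\le z_0(\delta+1)$ for all $j$.

The transmit entry at $(r^+,\delta+1)$ is therefore at most $\mu+(1-d_r)z_0(\delta+1)\le z_0(\delta+1)$. This contradicts our assumption.

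**Step 3: The starting age is a threshold.** Start at count zero and age $\delta$. By Step 2, some optimal plan for the current stay at $s$ either never transmits, or waits until an age $n\ge\delta$ and then transmits persistently.

Set $d_j=d_{r_{\max}}$ for $j>r_{\max}$, and let

$$a_j=\prod_{i<j}p(1-d_i),\qquad Z(k)=\sum_{i\ge0}p^ic(k+1+i).$$

Unrolling (16) shows that starting at age $n$ saves $p^{n-\delta}F(n)$ relative to never transmitting, where $F(n)=\sum_{j\ge0}a_j\big(d_jZ(n+j)-\mu\big)$. The difference

$$F(n)-pF(n+1)=\sum_{j\ge0}a_j\big(d_jc(n+j+1)-(1-p)\mu\big)$$

increases to infinity. Let $n(s,w)$ be the least $n\ge1$ at which it is nonnegative. Then $p^nF(n)$ increases up to $n(s,w)$ and afterwards decreases to zero. Starting at age $\max\{\delta,n(s,w)\}$ is therefore optimal.

Let $\sigma\in\mathcal F(S,W)$ use these thresholds. Its action attains the Bellman minimum at count zero for every age. By Step 2, it also does so at every positive count that it reaches.

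**Step 4: Running $\sigma$ in the true system.** Let $m(x)$ be the mean length, under $\sigma$, of an unsynced period that begins at $x$.

From $(x,\delta+1)$, copy the actions that $\sigma$ takes from $(x,1)$ until the first sync or delivery. The Bellman inequality along the first trajectory and the Bellman equality along the second give

$$V(x,\delta+1)-V(x,1)\le\delta\,m(x).$$

The true and auxiliary transitions differ only after an obsolete delivery. Hence, in the true system under $\sigma$,

$$\delta+\mu y+\mathbb E\,V(x',\delta')-V(x,\delta)\le\hat g+y\,d_r(1-p_s)\,\delta M_s, \tag{18}$$

where $M_s=\sum_{s'\ne s}p_{s,s'}m(s',s,0)/(1-p_s)$. This is the mean length of the unsynced period that follows a sync at $s$.

Let $\eta=\varepsilon/(1-\varepsilon)$, so that $1-p_s\le\eta p_s$. With probability $yd_rp_s$, a delivery ends the current unsynced period at length $\delta$ and produces a sync at $s$.

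Let $n_1,n_2,\dots$ be the lengths of the unsynced periods, and let $I$ of them end before slot $T$. The expected sum over $t<T$ of the last term in (18) is at most

$$\eta\,\mathbb E\sum_{i\le I}n_in_{i+1}\le2\eta\,\mathbb E\sum_{t<T}\delta_t+\eta\,\mathbb E\,n_{I+1}^2 .$$

From any state, a sync occurs within $N$ slots with probability bounded away from zero. Indeed, the source can follow a shortest path to the estimate, and stay put if a delivery occurs first. Thus $\mathbb E\,n_{I+1}^2$ and $\mathbb E|V(x_T,\delta_T)|$ are bounded in $T$.

Averaging (18) gives $(1-2\eta)\bar J_\sigma+\mu\bar R_\sigma\le\hat g$. Together with (15), this is (1) with $C=1/(1-2\eta)=(1-\varepsilon)/(1-3\varepsilon)$ and price $C\mu$. Lemma 1 completes the proof. ∎

### C. Proof of Proposition 4

Fix a small $q>0$, let $K\to\infty$, and set $m=K^3$. Constants in $O(\cdot)$ are absolute, while the terms $o(\cdot)$ may depend on $d$ and $q$.

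The source has a rest state $\mathsf o$ and $m$ disjoint copies of a gadget. Each gadget consists of two states $\mathsf a,\mathsf b$ and two sets $C_1,C_2$ of $m$ states each.

- The source leaves $\mathsf o$ with probability $K^{-1/2}$ per slot, moving to the state $\mathsf a$ of a uniformly chosen copy.
- From $\mathsf a$, it moves to $\mathsf o$ or to $C_1$, each with probability $1/2$.
- From $\mathsf b$, it moves to $\mathsf a$ with probability $q$ and to $C_2$ otherwise.
- In each slot spent in $C_i$, its state is a fresh uniform element of $C_i$. It leaves with probability $1/K$ per slot, moving from $C_1$ to $\mathsf b$ and from $C_2$ to $\mathsf o$.

A *round* is a passage through a gadget, of length $\Theta$, followed by a stay at $\mathsf o$. Round lengths are i.i.d. and do not depend on the policy. It suffices to compare the expected costs per round, conditionally on the past.

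**The cost of a round.** The cost is at least half the sum of the squared lengths of the unsynced runs within the passage.

With probability $O(K/m)$, the entering estimate belongs to the chosen copy or a sync occurs in some $C_i$. By the Cauchy–Schwarz inequality, these rounds contribute $o(K^2)$ to $\mathbb E\,\Theta^2$. Rounds with two or more transitions $\mathsf b\to\mathsf a$ contribute $O(q^2K^2)$.

In the remaining rounds, the cost can fall below $\Theta^2/2-O(\Theta)$ only on the path

$$\mathsf a,\ C_1,\ \mathsf b,\ \mathsf a,\ C_1,\ \mathsf b,\ C_2,$$

which has probability $q(1-q)/4$. Let $X,X',Y$ be the lengths of its three stays. They are independent and geometric with mean $K$.

Up to $O(\Theta)$, a sync at the second $\mathsf a$ saves $X(X'+Y)$, and a sync at the second $\mathsf b$ saves $(X+X')Y$. The first requires the estimate just after the first $\mathsf b$ to be $\mathsf a$. The second requires it to be $\mathsf b$, so they are mutually exclusive.

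Condition on $X$ and on an entering estimate outside the copy. On first reaching $\mathsf b$, the estimate is $\mathsf a$ with probability at most $d$. Let $f(X)$ be the probability that it is $\mathsf a$ and that the policy waits there. The next estimate is then $\mathsf a$ with probability at most $df(X)+d(1-d)$, and $\mathsf b$ with probability at most $d(1-f(X))$. The expected cost of the round is therefore at least

$$\frac{\mathbb E\,\Theta^2}2-\frac q4\Big(2d(2-d)K^2+dK\,\mathbb E[(X-K)f(X)]\Big)-O(q^2K^2)-o(K^2). \tag{19}$$

**Threshold policies.** For a policy in $\mathcal F(S,W,r)$, the function $f$ is nonincreasing. To see this, couple two stays in $C_1$ on their common initial slots. If $\mathsf a$ is retained through the longer stay, it is retained through the shorter one. The shorter stay also gives a smaller age at $\mathsf b$. Since $\mathbb EX=K$, monotonicity gives $\mathbb E[(X-K)f(X)]\le0$.

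**A better policy.** Consider the policy that transmits only in the following situations:

- at $\mathsf o$, when unsynced;
- at the first $\mathsf a$ of a round;
- at the first $\mathsf b$ of a round, unless the estimate is $\mathsf a$ and $X>K$.

It attains both probability bounds above, with $f(X)=d\,\mathbf 1_{\{X>K\}}$. Given the passage, it spends $O(1/d)$ unsynced slots at $\mathsf o$ on average, and it fails to sync there with probability $O(K^{-1/2}/d)$. The stay at $\mathsf o$ and the age carried between rounds thus cost $o(K^2)$.

The cost of this policy therefore equals the main terms of (19), up to $O(q^2K^2)+o(K^2)$, with

$$\mathbb E[(X-K)f(X)]=dK(1-1/K)^K .$$

Compared with every threshold policy, and hence with every mixture, it saves at least $\big(qd^2/(4\mathrm e)-O(q^2)-o(1)\big)K^2$ per round. Its own cost per round is $O(K^2)$. Choosing $q$ to be a small absolute multiple of $d^2$, and then $K$ large, proves the proposition. ∎

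### D. Proof of Theorem 3

For a large integer $K$, let the source state be $(a,i)\in\{1,2\}\times\{0,\dots,K^3\}$, so that $N=2K^3+2$. In each slot, $a$ flips with probability $K^{-2}$. Independently, $i$ is redrawn: it is zero with probability $1/K$ and is otherwise uniform on $\{1,\dots,K^3\}$. Call the two states with $i=0$ *hubs*, and set $R_N=1/(dK^2)$.

**Upper bound on $J^*$.** Transmit exactly when the system is unsynced and the source is at a hub. Any two deliveries are separated by a flip, and each transmission succeeds with probability at least $d$. The rate is therefore at most $R_N$.

Consider two consecutive blocks of $K$ slots. With probability $\Omega(d)$, whatever the past, there is no flip, both blocks contain a hub visit, and the first visit is synced or leads to a delivery. In that event a sync occurs. Hence $J^*(R_N)=O(K/d)$.

**Lower bound for $\mathcal F(W,r)$.** Condition on everything that precedes the draw of $S_t$. This determines $W_t$ and

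$$\chi_t=\mathbf 1_{\{\delta_{t-1}+1\ge n(W_t,0)\}}.$$

The probability of transmitting a hub with packet count zero is at most $\chi_t/K$. If $\chi_t=1$, the policy transmits whenever $S_t\notin\{W_t,S_{t-1}\}$, which has probability at least $1-2/K\ge1/2$.

Every hub delivery can be assigned to a distinct hub transmission with count zero. Under any feasible mixture, hubs are thus delivered at a long-term rate of at most $2R_N/K$.

Divide time into windows of $3K^2$ slots. The long-term mean number of hub deliveries per window is at most $6/(dK)$. The mean number of syncs at non-hub states is at most $3/K$ per window. With probability $\mathrm e^{-3}+o(1)$, a window contains exactly one flip, and this flip lies in its middle third.

Hence an expected fraction at least $\mathrm e^{-3}-o(1)$ of the windows have such a flip, no hub delivery, and no non-hub sync. In such a window, a sync can occur only at the hub, if any, that the receiver holds at the start. One of the two outer thirds is then entirely unsynced and costs at least $K^4/2$.

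It follows that $J_{\mathcal F(W,r)}(R_N)=\Omega(K^2)$. For fixed $d$, the ratio is $\Omega(K)=\Omega(N^{1/3})$. ∎
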